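# From Product to Sum: Tight DNF-Size Bounds on the Frames of Λ-PDR and of PDR with Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Sagiv, Shoham and Wilcox analyzed property-directed reachability (PDR) on propositional systems through an idealized algorithm, Λ-PDR. When the $k$-backward reachable states form a union of $m$ cubes, they bound its number of frames by a product of $m$ factors. The $j$-th factor is at least the DNF size $d_j$ of a monotonization of the transition relation.

For every nonempty transition relation, we replace this product by $2+\sum_j(d_j-1)$, and we show that this value is attained for all $m$ and all positive $d_1,\dots,d_m$. The cubes need only cover the $k$-backward reachable states, and DNF size can be replaced by matrix rank. The same bound holds for standard PDR with clause propagation, for every choice of counterexamples and generalizations, provided the cubes cover the states it blocks. Without propagation the bound can fail by an exponential margin. We also derive bounds on the number of SAT calls.

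## 1 Introduction

IC3/PDR [2, 5] proves safety by extending a sequence of *frames* until one of them is inductive. The usual termination argument bounds the number of frames by the number of states, and the reachability diameter is not known to give a better guarantee for the basic algorithm (see [11]).

Feldman, Sagiv, Shoham and Wilcox [8] obtained a structural bound for Λ-PDR. This algorithm places in each frame all valid lemmas that exclude a state of $\mathcal B_k$, the set of states that reach a bad state within $k$ steps. For $\mathcal B_k=b_1\lor\dots\lor b_m$, their main theorem [8, Thm. 7.2] says that Λ-PDR converges or fails by frame

$$1+\prod_{j=1}^m (d_j+e_j). \tag{1}$$

Here $d_j$ and $e_j$ are the DNF sizes of monotonizations, associated with the cube $b_j$, of the transition relation and of the initial states. Feldman and Shoham [9] later bounded the SAT calls of an implementation by a polynomial in the same product.

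For any system with an initial state and a transition, (1) exceeds $2^m$. It also says nothing about how many frames PDR itself needs. This paper addresses both limitations. Assume that the transition relation is nonempty, and put

$$D=2+\sum_{j=1}^m(d_j-1). \tag{2}$$

Our results are the following.

1. Λ-PDR converges or fails by frame $D$, for any cubes that *cover* $\mathcal B_k$. Each $d_j$ may be replaced by a rectangle cover number or by a rank over any field (§4).
2. Every run of standard PDR with clause propagation terminates within $D$ rounds if the cubes cover the states it blocks. This applies to all runs when the cubes cover all backward reachable states (§4).
3. For all $m$ and $d_1,\dots,d_m\ge1$, the value $D$ is attained by Λ-PDR and by a run of PDR with minimal lemmas. Without propagation, PDR can take exponentially many rounds in $D$ (§5).
4. For Λ-PDR, a part of the transition relation whose own abstract iteration always stabilizes in $h$ steps costs only a factor of $h+1$. This gives the bound 6 for the skip-counter of [8], where their theorem gives an exponential bound (§6).
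5. If $\mathcal B_k$ is given as a list of $m$ states over $n$ variables, the limit of Λ-PDR can be computed with $O(n\sum_j(d_j+e_j))$ SAT calls. If it is given as a list of cubes and Λ-PDR succeeds, some invariant can be found with a SAT oracle in expected time polynomial in the input size and a given bound on $\sum_j d_j$ (§7).

## 2 Overview

### 2.1 Where the Product Comes From

Consider a *relay* over the variables $g,x_0,\dots,x_m,s_1,\dots,s_m$, and write a state as its set of true variables. The initial state is $\{x_0\}$, and the bad states are $b_j=\{s_j\}$. Every state containing $g$ moves to $\emptyset$. The other transitions form the path

$$\emptyset\to\{s_1,x_1\}\to\{s_2,x_2\}\to\dots\to\{s_m,x_m\}.$$

The monotonization associated with $b_j$ merges all transitions but the $j$-th step of the path into the single term $\neg s_j'$. Thus $d_j=2$ and $e_j=1$, and (1) equals $3^m+1$. In fact Λ-PDR converges in frame $m+2$, which is the value of (2).

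The product arises because [8] expands a conjunction of $m$ monotonized relations into DNF, and so counts *tuples* of terms. It is enough to count individual terms. Each term consists of a guard on the pre-state and an effect on the post-state. Once a frame meets a guard, all later frames meet it too, and the frames stop growing when no new guard is met.

### 2.2 From Λ-PDR to PDR

This argument does not apply directly to PDR. Its frames are revised repeatedly, and a frame can be larger than its predecessor merely because some lemma was never learned.

Clause propagation supplies the missing constraint. If a propagation pass ends without an invariant, then every frame has a lemma that holds on the post-image of the previous frame but not on its own post-image. Choose one transition that witnesses each failure. We show that these transitions form a triangular pattern in the monotonized relations, and that DNF size and rank both limit the size of such a pattern. The history of the run plays no role, so one argument serves both algorithms.

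***Outline.*** §3 fixes notation, §4 proves the main theorem, and §5 shows that it is tight. §6 extends it by splitting the transition relation, and §7 counts SAT calls. Related work and conclusions follow in §8 and §9.

## 3 Preliminaries

***Transition systems.*** A state is a valuation of $n$ Boolean variables. We identify a formula with its set of models, and a state with the corresponding full cube. A system is a triple $(\mathit{Init},\delta,\mathit{Bad})$, where $\delta$ is a formula over unprimed and primed variables. Throughout, $\delta$ and $\mathit{Bad}$ are nonempty.

We write $\delta(X)$ for the set of successors of $X$. An *inductive invariant* is a set that contains $\mathit{Init}$, is closed under $\delta$, and avoids $\mathit{Bad}$. We put $\mathcal B_\infty=\bigcup_k\mathcal B_k$. The least number of terms in a DNF for $\varphi$ is $|\varphi|_{\rm dnf}$. The *guard* of a two-vocabulary term is its unprimed part, and its *effect* is its primed part.

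***The monotone theory*** [3, 8]. For a cube $b$, write $v\le_b x$ if every variable on which $v$ and $x$ differ occurs in $b$ and has in $v$ the value prescribed by $b$. A set is *$b$-monotone* if it is upward closed under $\le_b$. The upward closure of $X$ is $\mathcal M_b(X)$. For a set of states $B$, let $\mathrm{MHull}_B(X)=\bigcap_{\sigma\in B}\mathcal M_\sigma(X)$. We use three facts from [8, §4].

- **(M1)** $\mathcal M_b$ distributes over unions. On a cube, it deletes the literals that occur in $b$.
- **(M2)** $\mathrm{MHull}_B(X)$ is the conjunction of all clauses that hold on $X$ and exclude some state of $B$.
- **(M3)** If $B=b_1\lor\dots\lor b_m$ for cubes $b_j$, then $\mathrm{MHull}_B(X)=\bigcap_j\mathcal M_{b_j}(X)$.

By (M2), $\mathrm{MHull}_B$ is a closure operator. Its closed sets, which form $\mathrm{MSpan}(B)$, are the conjunctions of clauses that each exclude a state of $B$.

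***Λ-PDR.*** By [8, §4], the frames of Λ-PDR with parameter $k$ are

$$F_0=\mathit{Init},\qquad F_{i+1}=\mathrm{MHull}_{\mathcal B_k}\bigl(F_i\cup\delta(F_i)\bigr). \tag{3}$$

The algorithm stops at the first $i$ for which either $F_i\cup\delta(F_i)$ meets $\mathcal B_k$ (it *fails in frame $i$*) or, failing that, $F_{i+1}=F_i$ (it *converges in frame $i$*). We regard (3) as defined for all $i$. It then suffices to bound the index at which (3) stabilizes.

***PDR.*** Algorithm 1 is PDR with the usual propagation phase [2, 5]. It maintains sets of lemmas $L_i$. Its frames are $P_0=\mathit{Init}$ and $P_i=\bigwedge L_i$ for $i\ge1$.

```
Algorithm 1: PDR
  L_i := ∅ for all i ≥ 1
  for N = 1, 2, ...                                   // round N
      while P_N contains a bad state σ: Block(σ, N)   // blocking
      for i = 1, ..., N                               // propagation
          for c in L_i \ L_{i+1}
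              if δ(P_i) ⊆ c: add c to L_{i+1}
          if L_i = L_{i+1}: return P_i

Block(σ, i)
  if σ ∈ Init: stop and report "unsafe"
  while σ has a predecessor ρ in P_{i-1}: Block(ρ, i-1)
  choose a subclause c of ¬σ that holds on Init ∪ δ(P_{i-1})
  add c to L_1, ..., L_i
```

A lemma is *minimal* if no proper subclause could have been chosen in its place. Each update preserves, for all $i\ge1$,

$$L_i\supseteq L_{i+1},\qquad P_{i-1}\cup\delta(P_{i-1})\subseteq P_i. \tag{4}$$

Every blocked state lies in $\mathcal B_\infty$. A call Block$(\sigma,i)$ is made only when $\sigma\in P_i$. It recurses only to lower levels, and on returning it has removed $\sigma$ from $P_i$ permanently. Hence each pair $(\sigma,i)$ is blocked at most once, and each round is finite.

## 4 Convergence Bounds via Triangular Rank

Fix cubes $b_1,\dots,b_m$ with $m\ge1$, and let $C$ be the union of their sets of states. Let $a$ be the cube of the literals common to all $b_j$, and let $\mathit{Ref}(a)$ be $a$ with every literal negated. As in [8], put

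$$R_j=\mathcal M_{\mathit{Ref}(a)\land b_j'}(\delta),\qquad d_j=|R_j|_{\rm dnf},\qquad e_j=|\mathcal M_{b_j}(\mathit{Init})|_{\rm dnf}.$$

**Definition 4.1 (Abstract Triangular Rank).** A sequence of triples $(u_i,v_i,j_i)$, $1\le i\le N$, is *triangular* if for every $i$,

$$(u_i,v_i)\in R_{j_i}\qquad\text{and}\qquad (u_l,v_i)\notin R_{j_i}\ \text{ for all } l<i.$$

We write $\lambda=\lambda(\delta)$ for the greatest length of such a sequence. It is finite because the $u_i$ are distinct.

**Theorem 4.2 (Main Theorem).**

**(a)** If $\mathcal B_k\subseteq C$, then Λ-PDR with parameter $k$ converges or fails in a frame of index at most $\lambda+1$.

**(b)** By the end of round $\lambda+1$, every run of Algorithm 1 has terminated or has blocked a state outside $C$. In particular, if $\mathcal B_\infty\subseteq C$, every run terminates within $\lambda+1$ rounds.

**(c)** We have $\lambda+1\le D$. More generally,

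$$\lambda+1\le 2+\sum_{j=1}^m(r_j-1),$$

where each $r_j$ may be taken to be any of the following:

- the DNF size $d_j$;
- the least number of rectangles $X\times Y$ whose union is $R_j$;
- the rank, over any field, of any matrix whose nonzero entries are exactly the pairs in $R_j$.

Since $1+\sum_j(d_j-1)\le\prod_j d_j$, the bound is never worse than (1). The alternative in (b) corresponds to failure in (a): for $C=\mathcal B_k$, PDR either finishes in time or searches more than $k$ steps backward.

**Example 4.3.** Let $b$ be the smallest cube containing $\mathcal B_k$. The cover consisting of $b$ alone gives the bound $|\mathcal M_{\mathit{Ref}(b)\land b'}(\delta)|_{\rm dnf}+1$. In [8, Thm. 6.2], this bound is proved under the assumption $\mathcal B_k=b$. It now holds however many cubes are needed to describe $\mathcal B_k$.

**Example 4.4.** Let $n$ be odd, $m=1$ and $b_1=0\ldots0$. Let $\delta$ lead from every state to every state with a majority of ones. Then $R_1=\delta$ has DNF size $\binom{n}{\lceil n/2\rceil}$. It is a single rectangle, so Theorem 4.2 gives the bound 2.

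***Outline.*** We first relate the $R_j$ to the lemmas of the two algorithms (§4.1). We then turn failed pushes into a triangular sequence (§4.2) and bound its length (§4.3).

### 4.1 Admissible Clauses

Call a clause *admissible* if it excludes some state of $C$.

**Lemma 4.5.** Every admissible clause is $b_j$-monotone for some $j$. Every $b_j$-monotone set is $a$-monotone. Consequently, every conjunction of admissible clauses is $a$-monotone.

*Proof.* Suppose that $c$ excludes $\sigma\in b_j$. Let $v$ satisfy a literal $\ell$ of $c$, and let $v\le_{b_j}x$. If $x$ differed from $v$ on the variable of $\ell$, then $v$ would agree there with $b_j$, and hence with $\sigma$. This is impossible because $\sigma$ falsifies $\ell$. So $x$ satisfies $c$.

Every literal of $a$ occurs in $b_j$, so $v\le_a x$ implies $v\le_{b_j}x$. This gives the second claim. The third follows because $a$-monotone sets are closed under intersection. ∎

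**Lemma 4.6** (cf. [8, §6.1])**.** We have $(u,v)\in R_j$ if and only if some $(\tilde u,\tilde v)\in\delta$ satisfies $u\le_a\tilde u$ and $\tilde v\le_{b_j}v$. Hence $R_j(X)=\mathcal M_{b_j}(\delta(X))$ for every $a$-monotone set $X$.

*Proof.* The order of the cube $\mathit{Ref}(a)\land b_j'$ is the product of $\le_{\mathit{Ref}(a)}$ and $\le_{b_j}$, and $\le_{\mathit{Ref}(a)}$ is the converse of $\le_a$. This proves the first claim. It follows that $R_j(X)=\mathcal M_{b_j}(\delta(\mathcal M_a(X)))$ for every $X$. ∎

### 4.2 Failed Pushes Are Triangular

**Lemma 4.7.** Let $X_1\subseteq\dots\subseteq X_N$ be conjunctions of admissible clauses. Let $c_1,\dots,c_N$ be admissible clauses such that

$$\delta(X_i)\not\subseteq c_i\quad(1\le i\le N),\qquad \delta(X_{i-1})\subseteq c_i\quad(2\le i\le N).$$

Then $N\le\lambda(\delta)$.

*Proof.* For each $i$, choose $(u_i,v_i)\in\delta$ with $u_i\in X_i$ and $v_i\notin c_i$. By Lemma 4.5, choose $j_i$ such that $c_i$ is $b_{j_i}$-monotone. Then $(u_i,v_i)\in R_{j_i}$, because $\delta\subseteq R_{j_i}$.

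Let $l<i$, so that $u_l\in X_{i-1}$. The set $X_{i-1}$ is $a$-monotone, so Lemma 4.6 gives

$$R_{j_i}(X_{i-1})=\mathcal M_{b_{j_i}}(\delta(X_{i-1}))\subseteq\mathcal M_{b_{j_i}}(c_i)=c_i .$$

Since $v_i\notin c_i$, we get $(u_l,v_i)\notin R_{j_i}$. The sequence is therefore triangular. ∎

### 4.3 Bounding the Triangular Rank

**Lemma 4.8.** With $r_j$ as in Theorem 4.2(c), $\lambda\le1+\sum_j(r_j-1)$.

*Proof.* Take a triangular sequence of length $\lambda$. We have $\lambda\ge1$ because $\delta$ is nonempty. By Lemma 4.6 there is $(\tilde u,\tilde v)\in\delta$ with $u_1\le_a\tilde u$. By the same lemma, $(u_1,\tilde v)\in R_j$ for *every* $j$.

Fix $j$, and let $n_j$ be the number of indices $i\ge2$ with $j_i=j$. List the pair $(u_1,\tilde v)$, followed by these $n_j$ pairs $(u_i,v_i)$ in order. Every listed pair lies in $R_j$. The first component of an earlier pair is never $R_j$-related to the second component of a later one.

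In a matrix supported exactly on $R_j$, the list thus selects a triangular submatrix of order $n_j+1$ with nonzero diagonal. So the rank is at least $n_j+1$. Moreover, no rectangle inside $R_j$ contains two listed pairs, and every term of a DNF is a rectangle. In all three cases, $n_j\le r_j-1$. Finally, $\lambda=1+\sum_jn_j$. ∎

*Proof of Theorem 4.2.* Part (c) is Lemma 4.8.

For (a), suppose that $F_i\ne F_{i+1}$ for $1\le i\le N$. By (M2), each such $F_i$ lies in $\mathrm{MSpan}(\mathcal B_k)$ and is a conjunction of admissible clauses. If $\delta(F_i)\subseteq F_i$, then (3) would give $F_{i+1}=F_i$. So one of the clauses of $F_i$, say $c_i$, satisfies $\delta(F_i)\not\subseteq c_i$. Also $\delta(F_{i-1})\subseteq F_i\subseteq c_i$. Lemma 4.7 gives $N\le\lambda$. Hence $F_i=F_{i+1}$ for some $i\le\lambda+1$.

For (b), suppose that a run completes round $N$ without terminating, having blocked only states of $C$. All its lemmas are then admissible. Consider the frames at the end of that round. Iteration $i$ of the propagation loop changes only $L_{i+1}$, so $P_i$ already had its end-of-round value during iteration $i$. That iteration did not return, so some $c_i\in L_i$ satisfies $\delta(P_i)\not\subseteq c_i$. By (4), the frames increase and $\delta(P_{i-1})\subseteq P_i\subseteq c_i$. Lemma 4.7 gives $N\le\lambda$. Since every round is finite, (b) follows. ∎

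**Remark 4.9.** The inequality $N\le\lambda$ uses only (4), admissibility of the lemmas, and a complete propagation pass. It therefore also holds with inductive generalization [2] and with rescheduled proof obligations [5]. It holds as well when obligations are enlarged to cubes, provided each such cube meets $C$.

## 5 Tightness

### 5.1 The Sum Is Attained

No smaller function of $d_1,\dots,d_m$ can replace $D$, for either algorithm.

**Theorem 5.1.** For all $m\ge1$ and $d_1,\dots,d_m\ge1$, there is a safe system over $2+\sum_jd_j$ variables with the following properties.

1. For every $k$, $\mathcal B_k$ consists of the same $m$ states $b_1,\dots,b_m$, and $|R_j|_{\rm dnf}=d_j$.
2. Λ-PDR converges in frame exactly $D$.
3. Some run of Algorithm 1 with minimal lemmas terminates in round exactly $D$.

*Proof.* We generalize the relay of §2. Let $K=\sum_j(d_j-1)=D-2$. Choose $\chi:\{1,\dots,K\}\to\{1,\dots,m\}$ taking each value $j$ exactly $d_j-1$ times. Over the variables $g,x_0,\dots,x_K,s_1,\dots,s_m$, put

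$$b_j=\{s_j\},\qquad \tau_0=\emptyset,\qquad \tau_i=\{s_{\chi(i)},x_i\}\quad(1\le i\le K).$$

The only initial state is $\{x_0\}$, and the bad states are the $b_j$. The transitions are $\tau_{i-1}\to\tau_i$ for $1\le i\le K$, and $\sigma\to\tau_0$ for every $\sigma$ containing $g$. No transition enters a bad state. So the system is safe and $\mathcal B_k=\mathit{Bad}$ for all $k$.

*DNF sizes.* By (M1),

$$\mathcal M_{b_j}(\mathit{Init})=x_0\land\neg s_j,\qquad \mathcal M_{b_j}(\tau_0)=\neg s_j,\qquad
\mathcal M_{b_j}(\tau_i)=\begin{cases}x_i&\chi(i)=j,\\ x_i\land s_{\chi(i)}\land\neg s_j&\chi(i)\ne j.\end{cases} \tag{5}$$

The literal $g$ occurs in $\mathit{Ref}(a)$, so the transitions into $\tau_0$ contribute to $R_j$ the single term $\neg s_j'$. This term subsumes the term of each transition into a $\tau_i$ with $\chi(i)\neq j$. There remain $d_j-1$ transitions, so $|R_j|_{\rm dnf}\le d_j$. Equality for all $j$ will follow from item 2 and Theorem 4.2.

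*Λ-PDR.* For $0\le t\le K$, define

$$S_t=\mathit{Init}\cup\{\tau_0,\dots,\tau_t\},\qquad \kappa_{j,t}=\neg s_j\lor\bigvee_{1\le i\le t,\ \chi(i)=j}x_i,\qquad G_t=\bigwedge_j\kappa_{j,t}.$$

By (5), $\mathrm{MHull}_{\mathit{Bad}}(S_t)=G_t$. The set $G_t$ contains the state $\{g\}$ and no bad state, and it contains $\tau_i$ exactly when $i\le t$. Hence $\delta(G_t)=\{\tau_0,\dots,\tau_{\min(t+1,K)}\}$.

The initial state has no successor, so $F_1=x_0\land\bigwedge_j\neg s_j$. This frame contains $\{x_0,g\}$ and no $\tau_i$, so $\delta(F_1)=\{\tau_0\}$. Since the hull is a closure operator, induction gives $F_{t+2}=G_t$ for $0\le t\le K$. The frames increase strictly up to $F_{K+2}$, which is closed under $\delta$. This proves item 2.

*PDR.* By (4), (M2) and induction on $i$, we have $F_i\subseteq P_i$ at all times. In round 1, learn the minimal lemma $x_0$, which excludes all bad states. From then on $F_1\subseteq P_1\subseteq x_0$, so $\delta(P_1)=\{\tau_0\}$ and $P_1$ is not closed under $\delta$. Continue with minimal lemmas.

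We claim that for each $t=0,\dots,K$, the run reaches round $t+2$, learns in it only clauses $\kappa_{j,t}$, and has $P_{t+2}=G_t$ from the end of its blocking phase onward.

Assume the claim for smaller $t$. None of $P_1,\dots,P_{t+1}$ is closed under $\delta$, so round $t+2$ is reached. Also $\mathit{Init}\cup\delta(P_{t+1})=S_t$, and Block makes no recursive calls.

The only literal of $\neg b_j$ true in $\tau_0$ is $\neg s_j$. When $\chi(i)=j$, the only one true in $\tau_i$ is $x_i$. So every subclause of $\neg b_j$ that holds on $S_t$ contains all literals of $\kappa_{j,t}$. Therefore $\kappa_{j,t}$ is the unique minimal lemma for $b_j$ in this round.

After the blocking phase, some clause of $L_{t+2}$ excludes $b_j$. This clause holds on $S_t$ by (4), so it contains all literals of $\kappa_{j,t}$. Every lemma learned so far is $x_0$ or some $\kappa_{j',t'}$ with $t'\le t$. The clause must therefore equal $\kappa_{j,t}$. Thus $P_{t+2}\subseteq G_t=F_{t+2}$, and equality holds from then on.

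The run thus reaches round $K+2=D$. It terminates there by Theorem 4.2. ∎

### 5.2 Propagation Is Necessary

The version of PDR in [8, Alg. 1] omits propagation and stops when two consecutive frames are equivalent. Theorem 4.2(b) does not hold for it.

**Proposition 5.2.** For each $r\ge2$ there is a system over $2r$ variables in which $\mathcal B_\infty$ is a single state, $\lambda=1$ and $D=r+1$, but PDR without propagation has a run of at least $2^r$ rounds with minimal lemmas.

*Proof.* Let the initial state be all-true and the bad state all-false. Let $\delta$ lead from every state to every state of $Y=\bigvee_{i=1}^r(x_i\land y_i)$. Then $\mathcal B_\infty=\mathit{Bad}$, and $R_1=\delta$ is one rectangle of DNF size $r$.

Every frame has post-image $Y$. The minimal lemmas are therefore the $2^r$ positive clauses that pick one variable from each pair $x_i,y_i$. Learn a new one, $c_N$, in round $N$. After this round, $P_i=c_i\land\dots\land c_N$.

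The state whose false variables are exactly those of $c_i$ violates $c_i$ and satisfies the other minimal lemmas. Hence $P_i\ne P_{i+1}$ for $1\le i<N$. Also $P_1\supseteq Y\supsetneq P_0$. So the run continues as long as a new lemma is available. ∎

## 6 Convergence Bounds via Splitting the Transition Relation

A relation can have large triangular rank and still be traversed quickly. The order on the values of a counter is an example. For Λ-PDR, such a part of the system can be charged separately.

**Theorem 6.1.** Suppose that $\mathcal B_k\subseteq C$ and $\delta=\delta_0\cup\delta_1$. Put $\Gamma(X)=\mathrm{MHull}_{\mathcal B_k}(X\cup\delta_0(X))$. If $\Gamma^{h+1}(X)=\Gamma^h(X)$ for all $X\in\mathrm{MSpan}(\mathcal B_k)$, then Λ-PDR converges or fails by frame

$$(h+1)\,(\lambda(\delta_1)+1).$$

**Example 6.2.** Consider the counter component of the running example of [8]. Its states are pairs $(t,v)$, where $t$ is the top bit and $0\le v<2^w$. It increments cyclically, skipping the only backward reachable state $b=(1,0)$. The DNF bound for it is exponential [8, §6.2].

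Let $\delta_1$ consist of the two transitions that change $t$, so that $\lambda(\delta_1)\le2$. Let $\delta_0$ consist of the increments $(t,v)\to(t,v+1)$. Moving up in $\le_b$ may clear $t$ and may set bits of $v$. We claim that the monotonization of $\delta_0$ is

$$R=\{((t,v),(t',v')):\ t'\le t,\ v'>v\}.$$

It is contained in $R$ by Lemma 4.6. Conversely, if $v'>v$, set all bits of $v$ below the highest bit on which they differ, increment, and then set the remaining bits of $v'$, clearing $t$ if needed.

For $b$-monotone $X$ we have $\Gamma(X)=X\cup R(X)$. Since $R$ is transitive, we may take $h=1$. Theorem 6.1 gives the bound 6 for every width $w$.

*Proof of Theorem 6.1.* Call $i\ge1$ *active* if $\delta_1(F_i)\not\subseteq F_i$. For active $i$, some admissible clause $c$ of $F_i$ satisfies $\delta_1(F_i)\not\subseteq c$, while $\delta_1(F_l)\subseteq F_i\subseteq c$ for all $l<i$. Applying Lemma 4.7 to $\delta_1$ and the active frames shows that at most $\lambda(\delta_1)$ indices are active.

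If $i\ge1$ is not active, then $F_{i+1}=\Gamma(F_i)$. Divide the indices $1,\dots,(h+1)(\lambda(\delta_1)+1)$ into consecutive blocks of length $h+1$. Some block $i,\dots,i+h$ has no active index. Then $F_{i+h+1}=\Gamma^{h+1}(F_i)=\Gamma^h(F_i)=F_{i+h}$. ∎

## 7 From Frames to SAT Calls

For the two theorems of this section, let $\mathcal B_k=b_1\lor\dots\lor b_m$, with the $b_j$ given as input. Let $I$ be the limit of (3). This is the least set in $\mathrm{MSpan}(\mathcal B_k)$ that contains $\mathit{Init}$ and is closed under $\delta$. Λ-PDR returns $I$ unless it fails.

For the analysis only, fix minimum DNFs of the $R_j$. The set $R_j(X)$ is the union of the effects of those terms whose guards meet $X$.

### 7.1 A Basis of States

**Theorem 7.1.** If every $b_j$ is a state, then $I$ can be computed deterministically with at most $1+(n+1)\sum_j(d_j+e_j)$ SAT calls.

The algorithm follows the monotonization procedures of [3, 9], except that it keeps its terms as the frame grows.

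*Proof.* Maintain DNFs $H_1,\dots,H_m$, initially false. Put $H=\bigcap_jH_j$ and $Q=\mathit{Init}\cup\delta(H)$. Repeat the following steps.

1. Ask for a state $v\in Q\setminus H$. If there is none, return $H$.
2. Choose $j$ with $v\notin H_j$, and find a $\le_{b_j}$-minimal element $v^*$ of $Q$ with $v^*\le_{b_j}v$.
3. Add the term $\mathcal M_{b_j}(v^*)$ to $H_j$.

Step 2 takes at most $n$ calls. For each variable in turn, ask for a state of $Q$ below the current one that agrees with $b_j$ on this variable, and move to it if it exists. An unsatisfiable query stays unsatisfiable as the current state decreases, so one pass suffices.

By induction, $H_j\subseteq\mathcal M_{b_j}(I)$ for all $j$. Indeed, these inclusions give $H\subseteq I$, hence $Q\subseteq I$ and $v^*\in I$. Each $H_j$ is $b_j$-monotone, so $H\in\mathrm{MSpan}(\mathcal B_k)$. On return, $H$ contains $\mathit{Init}$ and is closed under $\delta$. Thus $H=I$.

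It remains to count the terms. Since $H$ is $a$-monotone, Lemma 4.6 gives

$$\mathcal M_{b_j}(Q)=\mathcal M_{b_j}(\mathit{Init})\cup R_j(H).$$

This is a union of cubes from a fixed list of $e_j+d_j$ cubes. The state $v^*$ is minimal in this union, and so it is minimal in one of the listed cubes. Because $b_j$ is a state, each cube has exactly one $\le_{b_j}$-minimal element. Finally, $v^*\notin H_j$ before step 3, since $v\notin H_j$. So $H_j$ receives at most $d_j+e_j$ terms. ∎

### 7.2 A Basis of Cubes

When $b_j$ is a partial cube, a term can have exponentially many minimal elements, and the preceding count fails. We instead use randomization and return an invariant that may differ from $I$.

**Theorem 7.2.** Suppose that Λ-PDR does not fail and that an integer $s\ge\sum_jd_j$ is given. A randomized algorithm with a SAT oracle finds an inductive invariant, represented as a circuit, in expected time polynomial in $s$ and the input size.

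We use the following theorem of Bshouty, Cleve, Gavaldà, Kannan and Tamon [4]. A function on $n$ variables with a circuit of size at most $z$ can be learned exactly in expected time $\mathrm{poly}(n,z)$, using an NP oracle and equivalence queries whose hypotheses are circuits.

*Proof.* Let $T$ be the least fixed point of $\Phi(X)=\mathit{Init}\cup\bigcap_jR_j(X)$. It contains $\mathit{Init}$, and it is closed under $\delta$ because $\delta\subseteq R_j$ for all $j$. By Lemma 4.6 and (M3), $\Phi(I)\subseteq I$, so $T\subseteq I$. Hence $T$ is an inductive invariant. Since $T=\Phi(T)$, it has a circuit of size $O(|\mathit{Init}|+ns)$.

We claim that $\sigma\in T$ if and only if $\sigma$ ends a sequence of at most $s+1$ states in which $\sigma_l\in\Phi(\{\sigma_1,\dots,\sigma_{l-1}\})$ for every $l$. Any such sequence stays in $T$. Conversely, start from $S=\emptyset$. While some state of $\Phi(S)$ satisfies a guard that $S$ does not meet, append it to $S$. This stops after at most $s$ steps. At that point every guard met by $\Phi(S)$ is met by $S$. So $\Phi(\Phi(S))\subseteq\Phi(S)$ and $T\subseteq\Phi(S)$, which proves the claim. By Lemma 4.6, the existence of such a sequence is a SAT query of polynomial size.

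Run the learner with target $T$, and answer each hypothesis $J$ as follows.

- A state of $\mathit{Init}\setminus J$ or of $J\cap\mathit{Bad}$ is a counterexample.
- If some $(u,v)\in\delta$ has $u\in J$ and $v\notin J$, test whether $u\in T$. If so, $v\in T\setminus J$ is a counterexample. Otherwise $u\in J\setminus T$ is one.
- If neither case applies, $J$ is an inductive invariant, and we return it.

A hypothesis equivalent to $T$ falls under the last case, so we stop no later than the learner does. ∎

### 7.3 Standard PDR

**Corollary 7.3.** Consider a run of Algorithm 1 that blocks $q$ distinct states, all in $C$, and uses $O(n)$ SAT calls to choose each lemma. It makes $O(qD(n+D))$ SAT calls.

*Proof.* There are at most $D$ rounds, and hence $O(qD)$ calls to Block. Each accounts for $O(n)$ SAT calls and at most one lemma. A lemma is pushed successfully at most $D$ times, and unsuccessfully at most once per round. ∎

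## 8 Related Work

***The monotone theory in invariant inference.*** Monotonization is due to Bshouty [3]. Λ-PDR, the relations $R_j$, and the use of the common cube in the pre-state come from [8], the work closest to ours. Their proof shortens executions of a hypertransition system in which a DNF term repeats. When $\mathcal B_k$ is one cube, $D$ equals their single-cube bound. One of their examples [8, Ex. 7.3] multiplies the number of cubes by the number of terms per cube. That additive count does not follow from (1), but Theorem 4.2 justifies it. The SAT bounds of [9] are stated in terms of the product.

***Convergence of PDR.*** Goldberg [11] guarantees convergence within the reachability diameter by modifying IC3 to block states that obstruct a push, as Gurfinkel and Ivrii [12] also do. Theorem 4.2(b) needs no such modification. Bounds for special families of systems appear in [6] and [8, §9]. Suda [14] stores witnesses of failed pushes to speed up IC3, and suggests that they may be useful in its theoretical study. The states $u_i$ in Lemma 4.7 are such witnesses. Suda also observes experimentally that removing propagation is harmful, and Proposition 5.2 gives a worst-case counterpart.

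***Counting arguments.*** The count of guards in §2.1 resembles the termination argument for Houdini [10]. Bounding triangular submatrices by rank and by rectangle covers is standard in communication complexity (see [13]). Our contribution is the link between such submatrices and the frames of PDR. Using a membership test to turn a counterexample to induction into a labeled example, as in Theorem 7.2, follows [7].

## 9 Conclusion

As a function of the DNF sizes introduced in [8], the worst-case convergence index of Λ-PDR is exactly $2+\sum_j(d_j-1)$. The same value is the worst-case number of rounds of PDR with propagation when the cubes cover the states it blocks.

The bound need not be tight on an individual system, and $\lambda$ can be exponential in $n$. For PDR, we have also not bounded the number $q$ of distinct blocked states in Corollary 7.3. Structural conditions that keep $q$ small when $\mathcal B_\infty$ is large would turn the frame bound into a polynomial bound on SAT calls for such systems.
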